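# A Short Proof That All Equilibria of Single-Attack Transfer-Vulnerable Interdependent Defense Games Are Efficiently Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Chan, Ceyko and Ortiz on *interdependent defense (IDD) games*. The theorem says that, under their assumptions on costs, *all* mixed-strategy Nash equilibria (MSNE) can be computed in *polynomial time* when there is at most one attack and investment does not block transferred risk. We fix the attacker's payoff, solve the equilibrium conditions one site at a time, and then require the attack probabilities to sum to one. The argument needs no division into parameter regimes, no minimax theorem and no linear programming. It describes the equilibrium set as a line segment times a slice of a box. This description includes a degenerate family of equilibria that the original conference paper omits.

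## 1 INTRODUCTION

An airline or a network operator can be harmed by an attack that enters through a poorly protected neighbor. Kunreuther and Heal [2003] introduced *interdependent security games* to study investment under such transferable risk. Chan et al. [2012a] replaced the random source of risk by a strategic attacker, and called the resulting model *interdependent defense (IDD) games*.

Their main theorem concerns games in which the attacker strikes at most one site and a site's investment does not protect it from transfers. Under natural bounds on the costs of investing and attacking, it states that the entire set of mixed-strategy Nash equilibria (MSNE) is computable in polynomial time. In this paper, we give a simpler proof of that theorem.

**Related Work.** Chan et al. [2012a] deduce the theorem from a characterization with three cases, according to whether the sites' indifference thresholds sum to less than, exactly, or more than one. The third case further involves a set of candidate targets and its least valuable members. The proofs are in a supplement [Chan et al., 2012b], and there is a journal version [Chan et al., 2017].[^1] Chan and Ortiz [2015] study hardness and approximation in more general IDD games.

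The closest other analysis we know is that of Wu and Amin [2018], for one defender of many facilities with uniform costs. They pass to a zero-sum game, write a linear program, and solve it regime by regime. The bound on attack probabilities that we use appears both there and in Chan et al. [2012a]. Korzhyk et al. [2011] also reduce security games to zero-sum games, and Cai et al. [2016] solve zero-sum polymatrix games by linear programming. Deutsch et al. [2011] determine all equilibria of a related inspection game.

Our ingredients are familiar. Expressing each target's protection through the attacker's payoff is the idea behind the ORIGAMI algorithm of Kiekintveld et al. [2009]. It is also used by Korzhyk et al. [2011] and in the formulas of Chan et al. [2012a]. The sorting step is that of Chan et al. [2012a], and it amounts to the greedy rule for the fractional knapsack problem [Dantzig, 1957].

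**Our Contribution.** We prove the theorem under the original assumptions and with the original running time. Three choices shorten the argument.

1. We fix the attacker's payoff *first*. The equilibrium conditions then separate by site, so we never compare two sites or reason about the shape of the attacker's support.
2. We solve each site's conditions by substitution. This gives necessity and sufficiency together, and no existence theorem is needed.
3. We treat "no attack" as one more target, of value zero. The three original cases then become a single formula.

The proof consists of Proposition 1 and Theorem 1, and it relies on none of the cited results. Section 3.3 recovers the original three cases and corrects an omission in the third.

[^1]: Our comparisons, and the correction in Section 3.3, refer to the conference paper. We have not checked them against the journal version or the full text of the supplement.

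## 2 IDD GAMES

We recall the model of Chan et al. [2012a]. The *sites* $[n]\equiv\{1,\dots,n\}$, $n\ge1$, are the nodes of a directed graph with edge set $E$ and no self-loops. Denote by $\mathrm{Pa}(i)$ and $\mathrm{Ch}(i)$ the parents and children of $i$.

Site $i$ either invests ($a_i=1$), at cost $C_i$, or does not ($a_i=0$). It loses $L_i$ from a bad event. The *attacker* either targets $i$ ($b_i=1$), at cost $C_i^0$, or does not ($b_i=0$). An attack on an unprotected site $i$ harms $i$ with probability $\widehat p_i$, and is transferred to a child $j$ with probability $\widehat q_{ij}$. A transfer to a protected site $j$ goes unblocked with probability $\alpha_j$.

The *transfer risk* and the *cost* of site $i$ are

$$r_i\equiv 1-\prod_{j\in \mathrm{Pa}(i)}\bigl(1-b_j(1-a_j)\widehat q_{ji}\bigr),$$

$$M_i\equiv a_i\,[C_i+\alpha_i r_iL_i]+(1-a_i)\,[b_i\widehat p_i+(1-b_i\widehat p_i)r_i]\,L_i ,$$

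and the attacker's *payoff* is $U\equiv\sum_{i=1}^n\,(M_i-a_iC_i-b_iC_i^0)$.

### 2.1 MODEL ASSUMPTIONS

We make the four assumptions of the original theorem throughout.

**Assumption 1** (single attack) *The attacker chooses among the vectors $\mathbf b\in\{0,1\}^n$ with $\sum_i b_i\le 1$.*

**Assumption 2** *Every site satisfies $0<C_i<\widehat p_iL_i$.*

**Assumption 3** *Every site satisfies $0<C_i^0<\widehat p_iL_i+\sum_{j\in\mathrm{Ch}(i)}\widehat q_{ij}\alpha_jL_j$.*

**Assumption 4** (transfer vulnerability) *Every site has $\alpha_i=1$.*

For $i\in[n]$, define

$$\Delta_i\equiv\frac{C_i}{\widehat p_iL_i},\qquad \ell_i\equiv\widehat p_iL_i+\sum_{j\in\mathrm{Ch}(i)}\widehat q_{ij}L_j,\qquad m_i\equiv\ell_i-C_i^0 .$$

These are $\widehat\Delta_i$, $\overline L_i^0$ and $\overline M_i^0$ in the original notation. The assumptions give $0<\Delta_i<1$ and $0<m_i<\ell_i$.

We call "no attack" target $n+1$, and set $m_{n+1}\equiv0$ and $\Delta_{n+1}\equiv1$.

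### 2.2 MIXED STRATEGIES

A *joint mixed strategy* $(\mathbf x,\mathbf y)$ consists of investment probabilities $\mathbf x\in[0,1]^n$ and a probability vector $\mathbf y=(y_1,\dots,y_{n+1})$ over the targets. The players randomize independently.

**Definition 1** *A joint mixed strategy is an* MSNE *if no site can lower its expected cost, and the attacker cannot raise its expected payoff, by deviating alone.*

By Assumption 1, $r_i=\sum_{j\in\mathrm{Pa}(i)}b_j(1-a_j)\widehat q_{ji}$ and $b_ir_i=0$. With Assumption 4, this gives

$$M_i=a_iC_i+(1-a_i)b_i\widehat p_iL_i+r_iL_i .$$

Summing over the sites and collecting the terms in each $b_i$ gives $U=\sum_{i=1}^n b_i(m_i-a_i\ell_i)$. Hence

$$\mathbb E[M_i]=\widehat p_iL_i(\Delta_i-y_i)\,x_i+(\text{terms free of }x_i),\qquad \mathbb E[U]=\sum_{i=1}^n y_i\,(m_i-x_i\ell_i).$$

So site $i$ is playing a best response exactly when

$$y_i\ge\Delta_i\ \text{ if } x_i>0,\qquad\text{and}\qquad y_i\le\Delta_i\ \text{ if } x_i<1. \tag{1}$$

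The attacker is playing a best response exactly when, for some number $v$, every target pays at most $v$ and every target of positive probability pays exactly $v$. For a site $i$, this condition reads

$$x_i\ell_i\ge m_i-v,\quad\text{with equality if } y_i>0. \tag{2}$$

For target $n+1$, it reads

$$v\ge0,\quad\text{with equality if } y_{n+1}>0. \tag{3}$$

## 3 MSNE OF IDD GAMES

### 3.1 CHARACTERIZATION

For $v\ge0$, define a point $\mathbf x(v)\in\mathbb R^n$ and a box $B(v)\equiv B_1(v)\times\dots\times B_{n+1}(v)$ by

$$x_i(v)\equiv\frac{\max(m_i-v,\,0)}{\ell_i},\qquad B_i(v)\equiv\begin{cases}\{\Delta_i\},&\text{if } m_i>v,\\ [0,\Delta_i],&\text{if } m_i=v,\\ \{0\},&\text{if } m_i<v.\end{cases}$$

Note that $0\le x_i(v)<1$, because $v\ge 0$ and $0<m_i<\ell_i$.

**Proposition 1** *Under Assumptions 1–4, a joint mixed strategy $(\mathbf x,\mathbf y)$ is an MSNE if and only if $\mathbf x=\mathbf x(v)$ and $\mathbf y\in B(v)$ for some $v\ge0$.*

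*Proof.* Fix $v\ge0$ and a site $i$. Conditions (1) and (2) force $x_i=x_i(v)$. Indeed, if $x_i>0$, then $y_i\ge\Delta_i>0$ by (1), so (2) is an equality. If $x_i=0$, then (2) says that $m_i\le v$.

Now substitute $x_i=x_i(v)$. Since $x_i(v)<1$, condition (1) becomes "$y_i\le\Delta_i$, with equality if $m_i>v$." Condition (2) becomes "$y_i=0$ if $m_i<v$." Together they say exactly that $y_i\in B_i(v)$. Finally, (3) says exactly that $y_{n+1}\in B_{n+1}(v)$. ∎

### 3.2 COMPUTING ALL MSNE

It remains to find the boxes $B(v)$ that contain a probability vector. The algorithm is as follows. Sort the sites so that

$$m_1\ge\dots\ge m_n>m_{n+1}=0,$$

and form the sums $S_k\equiv\Delta_1+\dots+\Delta_k$. Let $s$ be the first index with $S_s\ge1$, and let $t$ be the first index with $S_t>1$. The sums strictly increase and $S_{n+1}>1$, so both indices exist and $t\in\{s,s+1\}$. Output

$$X\equiv\{\mathbf x(v)\mid m_t\le v\le m_s\},\qquad Y\equiv\Bigl\{\mathbf y\in B(m_s)\Bigm|\textstyle\sum_{i=1}^{n+1}y_i=1\Bigr\}.$$

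On $[m_t,m_s]$ we have $x_i(v)=(m_i-v)/\ell_i$ for sites $i\le s$, and $x_i(v)=0$ for the others. Thus $X$ is a line segment, possibly a point, and we give it by its endpoints. As in the original algorithm, we give $Y$ by its coordinate bounds and one equation.[^2]

**Theorem 1** *Under Assumptions 1–4, the set of all MSNE of an IDD game is $X\times Y$. The algorithm computes it with $O(|E|+n\log n)$ arithmetic operations and comparisons, and in polynomial time for rational input.*

*Proof.* The box $B(v)$ contains a probability vector exactly when 1 lies between the coordinate sums of its lowest and highest corners:

$$\sum_{i:\,m_i>v}\Delta_i\ \le\ 1\ \le\sum_{i:\,m_i\ge v}\Delta_i .$$

Each sum runs over a prefix of the sorted list. The left inequality says that its prefix omits $t$, that is, $m_t\le v$. The right inequality says that its prefix includes $s$, that is, $v\le m_s$. By Proposition 1, the MSNE are therefore the pairs $(\mathbf x(v),\mathbf y)$ in which $v\in[m_t,m_s]$ and $\mathbf y$ is a probability vector in $B(v)$.

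All these boxes contain the same probability vectors. This is trivial if $m_t=m_s$. Otherwise $t=s+1$ and $S_s=1$. The probability vector $(\Delta_1,\dots,\Delta_s,0,\dots,0)$ is then the lowest corner of $B(v)$ for $m_t\le v<m_s$, and the highest corner for $v=m_s$. So it is the only probability vector in each box. Hence the set of MSNE is $X\times Y$.

Computing the $\Delta_i$, $\ell_i$ and $m_i$ takes $O(n+|E|)$ operations, sorting takes $O(n\log n)$, and the rest takes $O(n)$. Every number computed is given by an arithmetic formula of size $O(n)$ in the inputs, so it has polynomial bit length. ∎

[^2]: Listing the vertices of $Y$ can take exponential time. With an even number $n\ge4$ of identical isolated sites and $\Delta_i=2/n$, there are $\binom{n}{n/2}$ of them.

### 3.3 RELATION TO THE ORIGINAL CHARACTERIZATION

**The three cases.** We can read the cases of Proposition 2 of Chan et al. [2012a] from the positions of $s$ and $t$.

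1. If $S_n<1$, then $s=t=n+1$ and $v=0$. The unique MSNE has $x_i=1-C_i^0/\ell_i$ and $y_i=\Delta_i$ at every site. There is no attack with probability $1-S_n$.
2. If $S_n=1$, then $s=n$ and $t=n+1$. The MSNE have $y_i=\Delta_i$ and $x_i=1-(v+C_i^0)/\ell_i$ at every site, for any common $v\in[0,m_n]$.
3. If $S_n>1$, then $t\le n$, so $v>0$ and an attack is certain. The values $v\in\{m_s,m_t\}$ give equilibria of the form listed there, with the sets $I=\{i\mid m_i\ge v\}$ and $J=\{i\mid m_i=v\}$.

**An omitted family.** In the third case, the original statement leaves out the equilibria with $m_t<v<m_s$. For example, take three isolated sites with $\widehat p_i=1$, $C_i^0=1$, losses $(8,6,4)$ and investment costs $(4,3,2)$. Then $\Delta_i=1/2$ at every site and $(m_1,m_2,m_3)=(7,5,3)$. By Theorem 1, the MSNE are

$$\mathbf x=\Bigl(\frac{7-v}{8},\ \frac{5-v}{6},\ 0\Bigr),\qquad \mathbf y=\Bigl(\frac12,\ \frac12,\ 0,\ 0\Bigr),\qquad 3\le v\le5 .$$

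One can check directly that these are equilibria. Sites 1 and 2 are indifferent, site 3 is neither attacked nor investing, and the four targets pay $v$, $v$, $3$ and $0$.

The original proposition lists only $v=3$ and $v=5$, and the original algorithm returns only $v=5$. The example also shows that $S_n>1$ and distinct values $m_i$ do not guarantee a unique MSNE, contrary to a remark in that paper. Uniqueness does follow if, in addition, no $S_k$ equals 1: then $s=t$, and the box $B(m_s)$ has only one free coordinate. The polynomial-time theorem itself holds as originally stated, by Theorem 1.
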